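\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PSD}[1]{\mathcal S_{\succeq}^{#1}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\begin{document}
\title{A short proof of the semi-analytical solution of the\\
positive semidefinite Procrustes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The positive semidefinite Procrustes (PSDP) problem asks for a least squares
solution of $AX=B$ among symmetric positive semidefinite matrices $A$.
A theorem of Gillis and Sharma reduces it to a smaller problem with a unique
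solution. The theorem gives the infimum, decides whether it is attained, lists
all minimizers, and constructs approximate minimizers when there are none.
We give a short, self-contained proof of the whole theorem.
The idea is to minimize over the factors of a block $LDL^T$ factorization of
$A$. These factors vary independently, so that one identity gives the infimum
without a case distinction, and attainment becomes the solvability of a
linear system.
\end{abstract}

\section{Introduction}

Let $\R^{n,m}$ be the space of real $n\times m$ matrices with the Frobenius norm
$\|\cdot\|_F$, and let $\PSD{n}\subseteq\R^{n,n}$ be the cone of symmetric
positive semidefinite matrices. The positive semidefinite Procrustes (PSDP)
problem with data $X,B\in\R^{n,m}$ is
\begin{equation}\label{P}
\inf_{A\in\PSD{n}}\|AX-B\|_F^2. \tag{$\mathcal P$}
\end{equation}
A typical application is fitting the compliance matrix of an elastic structure
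to measured forces and displacements~\cite{Woo96}.

The problem goes back to Allwright~\cite{All88}. Its infimum need not be
attained when $\rank(X)<n$, and criteria for attainment are due to Allwright and
Woodgate~\cite{AllW90}, Woodgate~\cite{Woo96} and Liao~\cite{Lia99}.
Higham~\cite{Hig88} used the singular value decomposition of $X$ to solve the
symmetric Procrustes problem, and the corresponding reduction of~\eqref{P}
appears in~\cite{AE97,Lia99}. Liao also described the minimizers when they
exist. The complete statement, including the unattained case, is the theorem of
Gillis and Sharma~\cite[Theorem~3.1]{GS18}, on whose account of the earlier
PSDP literature we rely.

Their proof is the only one of the complete statement that we know. It rests on
Albert's criterion~\cite{Alb69}, which characterizes positive semidefinite block
matrices by a kernel inclusion and a generalized Schur complement. Gillis and
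Sicilia~\cite{GSi25} recall the theorem and refer to~\cite{GS18} for its proof.
Albert's criterion also underlies the treatment of the non-symmetric problem
in~\cite{BGS22} and its correction in~\cite{GSi25}. For the exact equation
$AX=B$, Bierly, Garcia and Horn~\cite[Theorem~5.1]{BGH24} likewise argue with
kernels and generalized Schur complements.

\paragraph{Notation}
We write $A\succeq0$ ($A\succ0$) for a symmetric positive semidefinite
(definite) matrix, and $A\succeq A'$ for $A-A'\succeq0$. The spectral norm is
$\|\cdot\|_2$. The Moore--Penrose pseudoinverse is $A^\dagger$, and the only
property of it that we need is $AA^\dagger A=A$. Blocks are allowed to be empty.
Results of \cite{BGH24,GS18,GSi25} are numbered as in the arXiv versions.

\subsection{Contribution and outline}

Our contribution is a simpler proof of \cite[Theorem~3.1]{GS18}. Its mechanism
can be seen for $X=[1\ \,0]^T$ and $B=[0\ \,1]^T$. The matrices in $\PSD{2}$ are
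\[
A=\mat{h&\ell h\\ \ell h&\ell^2h+t}\quad(h,t\ge0,\ \ell\in\R),
\qquad\text{and}\qquad
\|AX-B\|_F^2=h^2+(\ell h-1)^2 .
\]
The second square can be made zero whenever $h>0$, so the infimum is $0$. It is
not attained, because $\ell h=1$ has no solution when $h=0$. We show that the
same reasoning works with matrices in place of $h$, $\ell$ and $t$. This removes
the following steps from the proof in~\cite{GS18}.
\begin{itemize}
\item There, the unknowns are the blocks of $A$ in a basis of singular vectors.
They are coupled by a kernel inclusion and by an inequality involving a
pseudoinverse, both quoted from~\cite{Alb69}. Here no constraint couples the
unknowns, and Albert's criterion is not used.
\item There, the kernel constraint is dropped, and the resulting bound is shown
to be tight in two separate cases, the second by means of the error estimate for
the approximate minimizers. Here the infimum is found once, by continuity.
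\item There, attainment and non-attainment need separate arguments. Here both
follow, together with the list of all minimizers, from the single
equivalence~\eqref{eq:opt}.
\end{itemize}
In addition, the separate lemma on the full-rank problem
\cite[Lemma~2.1]{GS18} is replaced by the routine observation that this problem
is a projection onto a closed convex set.

Section~\ref{sec:prelim} proves the factorization. Section~\ref{sec:main} proves
the theorem, and then reads off the solution of minimal rank and norm.

\section{A preliminary result}\label{sec:prelim}

The following lemma is the classical block $LDL^T$ factorization, a parametric
counterpart of Albert's criterion. Its proof is the usual regression (or block
Gram--Schmidt) argument, which is the same for singular and nonsingular matrices.

\begin{lemma}\label{lem:ldl}
Let $0\le r\le n$. A matrix $R$ belongs to $\PSD{n}$ if and only if
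\begin{equation}\label{eq:ldl}
R=\mat{I&0\\L&I}\mat{H&0\\0&S}\mat{I&0\\L&I}^T
 =\mat{H&(LH)^T\\LH&LHL^T+S}
\end{equation}
for some $H\in\PSD{r}$, $L\in\R^{n-r,r}$ and $S\in\PSD{n-r}$.
\end{lemma}

\begin{proof}
Every such product is positive semidefinite. Conversely, let $R=MM^T$, let $F$
consist of the first $r$ rows of $M$, and let $G$ consist of the others.
Projecting the rows of $G$ orthogonally onto the row space of $F$ gives $G=LF+E$
with $EF^T=0$. Then~\eqref{eq:ldl} holds with $H=FF^T$ and $S=EE^T$.
\end{proof}

\section{The semi-analytical solution of the PSDP problem}\label{sec:main}

We can now state and prove the theorem of Gillis and Sharma.

\begin{theorem}[{\cite[Theorem~3.1]{GS18}}]\label{thm:main}
Let $X,B\in\R^{n,m}$ and $r=\rank(X)$. Take a singular value decomposition
\[
X=U\Sigma V^T=\mat{U_1&U_2}\mat{\Sigma_1&0\\0&0}\mat{V_1&V_2}^T,
\]
where $\Sigma_1\in\R^{r,r}$ and $U_1,V_1$ have $r$ columns, and put
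$C=U_1^TBV_1$ and $Z=U_2^TBV_1\Sigma_1^{-1}$.
Then $\|H\Sigma_1-C\|_F$ has a unique minimizer $\hat H$ over $\PSD{r}$ and,
with $\rho=\|\hat H\Sigma_1-C\|_F$,
\begin{equation}\label{eq:value}
\inf_{A\in\PSD{n}}\|AX-B\|_F^2=\rho^2+\|BV_2\|_F^2 .
\end{equation}
\begin{enumerate}
\item If $\ker(\hat H)\subseteq\ker(Z)$, the minimizers of~\eqref{P} are exactly
the matrices
\begin{equation}\label{eq:Aopt}
A_{opt}=U\mat{\hat H&Z^T\\Z&K}U^T
\qquad\text{with}\quad K\succeq Z\hat H^\dagger Z^T .
\end{equation}
\item If $\ker(\hat H)\not\subseteq\ker(Z)$, then \eqref{P} has no minimizer. In
this case, let $s=\rank(\hat H)<r$ and let $\Pi$ be the orthogonal projector onto
$\ker(\hat H)$. Put $\tau=\rho$ if $\rho>0$ and $\tau=1$ if $\rho=0$, and let
$\beta=4\sqrt{r-s}\,\|\Sigma_1\|_F\,\tau$. For $0<\epsilon<8\tau^2$, every matrix
\begin{equation}\label{eq:Aeps}
A_\epsilon=U\mat{H_\epsilon&Z^T\\Z&K_\epsilon}U^T
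\qquad\text{with}\quad H_\epsilon=\hat H+\frac{\epsilon}{\beta}\,\Pi,\quad
K_\epsilon\succeq ZH_\epsilon^{-1}Z^T,
\end{equation}
belongs to $\PSD{n}$ and satisfies
$\|A_\epsilon X-B\|_F^2<\rho^2+\|BV_2\|_F^2+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ldl}, the feasible matrices are $A=URU^T$ with $R$ as
in~\eqref{eq:ldl}, where $H\succeq0$, $L$ and $S\succeq0$ vary independently.
The first $r$ columns of $U^T(AX-B)V=R\Sigma-U^TBV$ consist of the blocks
$H\Sigma_1-C$ and $(LH-Z)\Sigma_1$, and the other columns form $-U^TBV_2$. Hence
\begin{equation}\label{eq:split}
\|AX-B\|_F^2=\|H\Sigma_1-C\|_F^2+\|(LH-Z)\Sigma_1\|_F^2+\|BV_2\|_F^2 .
\end{equation}

Since $\Sigma_1$ is invertible, the set $\{H\Sigma_1:H\succeq0\}$ is closed and
convex. It therefore has exactly one point $\hat H\Sigma_1$ nearest to $C$ (one
exists by compactness of closed balls, and the midpoint of two would be nearer).
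The middle term of~\eqref{eq:split} vanishes for $H\succ0$ and $L=ZH^{-1}$, and
such $H$ come arbitrarily close to $\hat H$. This proves~\eqref{eq:value}.
Comparing~\eqref{eq:value} with~\eqref{eq:split}, we get
\begin{equation}\label{eq:opt}
A\text{ is a minimizer}\iff H=\hat H\ \text{ and }\ L\hat H=Z .
\end{equation}
So a minimizer exists if and only if the rows of $Z$ lie in the row space of
$\hat H$, that is, if and only if $\ker(\hat H)\subseteq\ker(Z)$.

Whenever $LH=Z$, we have $LHL^T=LHH^\dagger HL^T=ZH^\dagger Z^T$, and
\eqref{eq:ldl} reads
\begin{equation}\label{eq:blocks}
R=\mat{H&Z^T\\Z&ZH^\dagger Z^T+S},\qquad S\succeq0 .
\end{equation}
For $H=\hat H$, this turns~\eqref{eq:opt} into~\eqref{eq:Aopt}. For
$H=H_\epsilon\succ0$ and $L=ZH_\epsilon^{-1}$, it gives the
matrices~\eqref{eq:Aeps}, which are therefore feasible. Finally,
$\|(H_\epsilon-\hat H)\Sigma_1\|_F\le\epsilon\|\Sigma_1\|_F/\beta
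\le\epsilon/(4\tau)$ and $\rho\le\tau$, so \eqref{eq:split} and the triangle
inequality yield
\[
\|A_\epsilon X-B\|_F^2-\|BV_2\|_F^2
\le\Bigl(\rho+\frac{\epsilon}{4\tau}\Bigr)^2
\le\rho^2+\frac{\epsilon}{2}+\frac{\epsilon^2}{16\tau^2}
<\rho^2+\epsilon. \qedhere
\]
\end{proof}

\begin{remark}
In~\cite{GS18}, $\hat H$ and $H_\epsilon$ are called $\hat A_{11}$ and
$\hat A_{11}^\epsilon$, and the products in \eqref{eq:Aopt} and~\eqref{eq:Aeps}
are multiplied out. The matrix $\hat A_{11}^\epsilon$ is defined there by
replacing the zero eigenvalues of $\hat A_{11}$ with $\epsilon/\beta$, for the
same $\beta$, which amounts to adding $(\epsilon/\beta)\Pi$. The statement
in~\cite{GS18} asks for $\epsilon$ to be sufficiently small, and its proof takes
$\epsilon<\min\{1,\tau^2\}$. Our range contains this one.
\end{remark}

\begin{remark}
The orthogonal splitting behind~\eqref{eq:split} is that of
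\cite[equation~(3.7)]{GS18}, written in the new unknowns. Optimizing over factors
of a semidefinite matrix is a standard device; see, e.g.,~\cite{BM03}. For the
non-symmetric problem, \cite[Lemma~3.2]{GSi25} also trades a kernel inclusion for
a free parameter, after the solution set has been found with Albert's criterion.
The saving in the proof above comes from changing variables before minimizing.
\end{remark}

The same unknowns identify the extremal solution of \cite[Corollary~3.4(1)]{GS18}.

\begin{corollary}
Suppose that $\ker(\hat H)\subseteq\ker(Z)$, and let $A_0$ be the
matrix~\eqref{eq:Aopt} with $K=Z\hat H^\dagger Z^T$. Among the minimizers
of~\eqref{P}, $A_0$ has minimal spectral norm, is the only one of minimal rank,
and is the only one of minimal Frobenius norm.
\end{corollary}

\begin{proof}
By~\eqref{eq:blocks}, each minimizer is $A=A_0+D$ with $D=U_2SU_2^T$ and
$S\succeq0$. Thus $A\succeq A_0\succeq0$, and $\|A\|_2\ge\|A_0\|_2$.
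By~\eqref{eq:ldl}, $\rank(A)=\rank(\hat H)+\rank(S)$. Since
$\trace(A_0D)=\|A_0^{1/2}D^{1/2}\|_F^2\ge0$, we also have
$\|A\|_F^2\ge\|A_0\|_F^2+\|S\|_F^2$.
\end{proof}

The spectral norm alone does not single out $A_0$. For $X=B=[1\ \,0]^T$, the
minimizers are $\operatorname{diag}(1,t)$ with $t\ge0$, and all those with
$t\le1$ have spectral norm $1$.

\section{Conclusion}

We have proved the theorem of Gillis and Sharma in full from one change of
variables. In the block $LDL^T$ factors, the objective of~\eqref{P} is the sum of
the reduced objective in $H$, the squared residual of a linear system for $L$,
and a constant. The factor $H$ determines the infimum, the system for $L$ decides
whether it is attained, and the factor $S$, which is absent from the objective,
parametrizes the minimizers.

\end{document}
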